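# Convergence and Sharp Asymptotic Rates for COSEM-ML and COSEM-MAP in Every Order That Uses Each Subset Infinitely Often

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Maximum likelihood (ML) and maximum *a posteriori* (MAP) reconstruction in emission tomography lead to convex problems on the nonnegative orthant. The solutions often have zero voxels, and the ML solution need not be unique. Ordered subsets EM [1] gains speed by processing part of the data at a time, but it need not converge. The COSEM-ML and COSEM-MAP algorithms [2, 3], which are incremental EM methods [4], retain the contributions of the other subsets. Rangarajan, Khurd, Hsiao and Gindi [5] studied their convergence for the cyclic order and a quadratic prior. They showed that a complete data objective decreases, and that a positive iterate at which the decrease stops is optimal. That argument does not cover a solution reached only in the limit, such as one with a zero voxel, and it gives no rate.

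Later work on incremental methods proves stationarity of limit points under regularity conditions [6, 7], and stationarity bounds under random sampling [8]. A difficulty in applying such results here is that the EM surrogate is singular at the boundary. The Bregman Finito/MISO analysis in [9] allows random or essentially cyclic sampling, the latter with locally smooth kernels. More is known without subsets. The ML-EM iterates converge [10], and non-asymptotic $O(1/k)$ objective bounds hold for ML-EM [11] and for a regularized multiplicative update [12]. For entropic gradient methods, convergence of the iterates has been derived from a scaled Kurdyka–Łojasiewicz inequality [13], and rates at boundary solutions are studied in [14].

In this report, we require of the order only that each subset be used infinitely often. The waiting times may be unbounded. We assume that every voxel is seen by some bin with a positive count, and that the prior, if present, has an even $C^2$ pair potential with positive second derivative. Solutions may be non-unique and may lie on the boundary. We prove the following.

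1. The iterates converge to a solution along a path of finite length. After a finite time, the squared length of any piece of the path is at most a constant times the decrease of the complete data objective on that piece.
2. After $k$ sweeps through the subsets, the objective error is $O(1/k^2)$ and the image error is $O(1/k)$. The asymptotic constants do not depend on the order or on the initial image.
3. Convergence is geometric if the limit satisfies strict complementarity. Otherwise, for sweeps of bounded length, the image error has exact order $1/k$. Neither exponent in item 2 can be improved.

To our knowledge, the rates are new even for the cyclic order. They are asymptotic, so they complement the explicit bounds in [11, 12].

The model for item 1 is the theory of products of orthogonal projections. Induction on the number of operators in use goes back to [15], estimates of displacement by energy loss are studied in [16, 17], and finite length in arbitrary order is proved in [18]. The COSEM geometry degenerates as voxels approach zero. We deal with this by a second induction, over voxels.

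## 2 Statement of the Problem

The data follow the model $g\sim \mathrm{Poisson}(Hf+s)$. Here $f\in\mathbb R_+^N$ is the object, $H\ge0$ is the system matrix and $s\ge0$ is a known background. Let $D_j=\sum_iH_{ij}$, summed over all bins. Once $D$ has been computed, we discard the bins with $g_i=0$. We minimize

$$E_{\rm inc}(f)=\sum_jD_jf_j-\sum_i g_i\log (Hf+s)_i+R(f),\qquad R(f)=\beta\sum_{j\ne j'}w_{jj'}\psi(f_j-f_{j'}) \tag{1}$$

over $f\ge0$, and call the minimum $E^*$. We assume throughout:

- **(A1)** Each retained bin has $s_i+\sum_jH_{ij}>0$.
- **(A2)** Each voxel $j$ has $H_{ij}>0$ for some retained bin $i$.
- **(A3)** $\beta\ge0$, $w_{jj'}\ge0$, and $\psi\in C^2(\mathbb R)$ is even with $\psi''>0$.

Assumption (A1) says that the data are possible. The ML problem is the case $\beta=0$. In that case a voxel violating (A2) can be set to zero and deleted. The MAP problem of [5] has $\psi(x)=x^2$ and $s=0$. The potentials $\log\cosh x$ and $\sqrt{1+x^2}$ are also allowed.

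Define

$$\kappa_i(f)=\frac{g_i}{(Hf+s)_i},\qquad d(f)=D+\nabla R(f),\qquad\text{so that}\quad \nabla E_{\rm inc}=d-H^T\kappa .$$

The objective is convex and has compact sublevel sets. A point $f\ge0$ is a minimizer exactly when $\partial_jE_{\rm inc}(f)\ge0$ for all $j$, with equality where $f_j>0$.

We may write $R(f)=\Psi(Gf)$, where $Gf$ lists the differences $f_j-f_{j'}$ with $\beta w_{jj'}>0$ and $\Psi$ has a positive definite Hessian. For ML, $G$ has no rows. By strict convexity of $-\log$ and $\Psi$, all minimizers have the same $Hf$ and $Gf$. They therefore share the values of $\kappa$, $d$ and $\nabla\Psi(Gf)$, which we call $\kappa^*$, $d^*$ and $v^*$. We have $d^*\ge H^T\kappa^*>0$.

The symbol $\|\cdot\|$ denotes the $\ell^1$ norm, and $\delta x^t=x^{t+1}-x^t$.

## 3 Complete data objective

We treat the background as an extra column, with $H_{i0}=s_i$ and the fixed value $f_0=1$. Voxels and matrix products still refer to $j\ge1$. The complete data $C_{ij}$ are indexed by the pairs with $j\ge0$ and $H_{ij}>0$, and all sums over pairs are restricted to these. They satisfy $\sum_{j\ge0}C_{ij}=g_i$.

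Let $\phi(x,y)=x\log(x/y)-x+y$. Up to a constant and the background column, the complete data objective of [5] is

$$\begin{aligned}E_{\rm cmp}(C,f)&=\sum_{j\ge1}D_jf_j+R(f)+\sum_{i}\sum_{j\ge0}C_{ij}\log\frac{C_{ij}}{g_iH_{ij}f_j}\\&=E_{\rm inc}(f)+\sum_{i}\sum_{j\ge0}\phi\big(C_{ij},H_{ij}\kappa_i(f)f_j\big).\end{aligned}\tag{2}$$

We will use two elementary facts, valid for positive arguments:

$$\frac{(x-y)^2}{2\max(x,y)}\le\phi(x,y)\le\frac{(x-y)^2}{y},\tag{3}$$

$$\phi(x',z)-\phi(x,z)=-\phi(x,x')+(x'-x)\log(x'/z).\tag{4}$$

## 4 COSEM-ML and COSEM-MAP Algorithms

Partition the bins into subsets $S_1,\dots,S_L$. An *order* is a sequence $l_0,l_1,\dots$ in $\{1,\dots,L\}$. It is *fair* if every index occurs infinitely often.

The prior is handled by De Pierro's separable surrogate [19],

$$Q_j(u;f)=\frac\beta2\sum_{j'\ne j}(w_{jj'}+w_{j'j})\,\psi(2u-f_j-f_{j'}).$$

Since $\psi$ is even and convex, $R(x)\le\sum_jQ_j(x_j;f)$, with equality at $x=f$. Also $Q_j'(f_j;f)=\partial_jR(f)$.

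**The COSEM Algorithm**

- Choose $f^0>0$ and set $C^0_{ij}=H_{ij}\kappa_i(f^0)f_j^0$.
- For $t=0,1,\dots$, perform step $t$:
  - $C^{t+1}_{ij}=H_{ij}\kappa_i(f^t)f^t_j$ for $i\in S_{l_t}$, and $C^{t+1}_{ij}=C^t_{ij}$ otherwise.
  - $B^{t+1}_j=\sum_iC^{t+1}_{ij}$.
  - $f^{t+1}_j=\arg\min_{u>0}\{-B_j^{t+1}\log u+D_ju+Q_j(u;f^t)\}$ for $j\ge1$.

For the cyclic order and $s=0$, this is the COSEM-ML algorithm of [5] when $\beta=0$, and its COSEM-MAP algorithm when $\beta>0$ and $\psi(x)=x^2$.

We write $E^t=E_{\rm cmp}(C^t,f^t)$. The optimality condition of the image update is

$$d_j^{t+1}:=B_j^{t+1}/f_j^{t+1}=D_j+Q_j'(f_j^{t+1};f^t).\tag{5}$$

Let $\tau_i(t)<t$ be the last step before time $t$ that updates bin $i$. In a fair order $\tau_i(t)\to\infty$, and for large $t$,

$$C^t_{ij}=H_{ij}\kappa_i(f^{\tau_i(t)})f_j^{\tau_i(t)},\qquad d_j^tf_j^t=\sum_iH_{ij}\kappa_i(f^{\tau_i(t)})f_j^{\tau_i(t)}.\tag{6}$$

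An interval $[a,b]$ consists of the times $a,\dots,b$ and the steps $a,\dots,b-1$. It *uses* the subsets $l_a,\dots,l_{b-1}$. For a set $J$ of subset indices, $S_J=\bigcup_{l\in J}S_l$.

## 5 Optimality of the Limit Points

In this section, we show that for a fair order $E^t\downarrow E^*$ and every limit point of $f^t$ is a minimizer.

### 5.1 The change in $E_{\rm cmp}$ at each sub-iteration

Convexity of $Q_j$ gives

$$q_j^t:=Q_j(f_j^t;f^t)-Q_j(f_j^{t+1};f^t)+Q_j'(f_j^{t+1};f^t)\,\delta f_j^t\ge0 .$$

From (5) and the surrogate property,

$$\begin{aligned}R(f^{t+1})-R(f^t)&\le\sum_j\big[(d_j^{t+1}-D_j)\delta f_j^t-q_j^t\big],\\ B_j^{t+1}\log(f_j^{t+1}/f_j^t)&=d_j^{t+1}\big[\phi(f_j^{t+1},f_j^t)+\delta f_j^t\big].\end{aligned}\tag{7}$$

Define the decrease attributed to column $j$ by

$$\Delta_j^t=\sum_i\phi(C^t_{ij},C^{t+1}_{ij})+d_j^{t+1}\phi(f_j^{t+1},f_j^t),$$

where the last term is omitted for $j=0$. Apply the second form of (2) to the $C$ update, and the first form together with (7) to the $f$ update. This gives a version of the descent inequality of [5]:

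$$E^t-E^{t+1}\ge\sum_{j\ge0}\Delta_j^t+\sum_{j\ge1}q_j^t.\tag{8}$$

Hence $E_{\rm inc}(f^t)\le E^0$, and $f^t$, $C^t$ and $d^t$ are bounded. By (3) and (8), $\delta C^t\to0$. For each voxel, either $Q_j\equiv0$ and $d_j^t=D_j$, or $q_j^t$ dominates a fixed positive multiple of $(\delta f_j^t)^2$. In both cases $\delta f_j^t\to0$. Then (5) gives $d^t-d(f^t)\to0$.

The set $\Omega$ of limit points of $(C^t,f^t)$ is compact. It is connected because the steps tend to zero. Its points satisfy

$$\sum_{j\ge0}C_{ij}=g_i,\qquad\sum_iC_{ij}=d_j(f)f_j\quad(j\ge1).\tag{9}$$

In particular, $C_{ij}>0$ implies $f_j>0$.

### 5.2 Balanced limit points have finitely many ratios

At a point of $\Omega$, put $p_{ij}=C_{ij}/f_j$ if $C_{ij}>0$, and $p_{ij}=0$ otherwise. Call bin $i$ *balanced* if $p_{ij}/H_{ij}$ is the same for all $j\ge0$ with $C_{ij}>0$.

*Fix $J$, and fix the values of the rows of $C$ outside $S_J$. On the points of $\Omega$ that have these rows and in which all bins of $S_J$ are balanced, the pair $(p,d(f))$ takes finitely many values.*

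It suffices to show that two such points $(C,f)$ and $(\tilde C,\tilde f)$ with the same zero pattern give the same pair. In a row of $S_J$, the quantity $\log(p_{ij}/\tilde p_{ij})$ does not depend on $j$, and the row sums agree. The other rows are equal. Using (9), we get

$$\begin{aligned}0&=\sum_{C_{ij}>0}(C_{ij}-\tilde C_{ij})\log\frac{p_{ij}}{\tilde p_{ij}}\\&=\sum_{C_{ij}>0}\big[f_j\phi(p_{ij},\tilde p_{ij})+\tilde f_j\phi(\tilde p_{ij},p_{ij})\big]+\langle f-\tilde f,\nabla R(f)-\nabla R(\tilde f)\rangle .\end{aligned}$$

All terms in the last line are nonnegative. Thus $p=\tilde p$ and $Gf=G\tilde f$, and so $d(f)=d(\tilde f)$.

### 5.3 An unused subset holds its voxels in place

*Let $[a_n,b_n]$ be intervals with $a_n\to\infty$ that do not update bin $i$. If $\liminf_n C_{ij}^{a_n}>0$, then $f_j^{b_n}-f_j^{a_n}\to0$.*

We use induction on a bound $r$ for the number of subsets that each interval uses. The case $r=0$ is trivial. Suppose the claim holds for $r-1$ and fails for $r$. After passing to a subsequence, the intervals all use the same set $J$ of $r$ subsets, the rows outside $S_J$ converge, and $f_j^{a_n}\to\alpha$, $f_j^{b_n}\to\alpha'\ne\alpha$.

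Let $a_n'$ be the first time for which $[a_n,a_n']$ uses all of $J$. The induction hypothesis applies to $[a_n,a_n'-1]$, so $f_j^{a_n'}\to\alpha$. Take any $u$ between $\alpha$ and $\alpha'$. Since the steps tend to zero, there are times $t_n\in[a_n',b_n]$ with $f_j^{t_n}\to u$. Along a subsequence, $(C^{t_n},f^{t_n})\to(C,f)\in\Omega$.

Let $i'\in S_J$ and $\tau_n=\tau_{i'}(t_n)\ge a_n$. The interval $[\tau_n+1,t_n]$ does not update $i'$ and uses at most $r-1$ subsets. Whenever $C_{i'j'}>0$, the induction hypothesis therefore gives $f_{j'}^{\tau_n}\to f_{j'}$. By (6),

$$\kappa_{i'}(f^{\tau_n})\to p_{i'j'}/H_{i'j'}.\tag{10}$$

The left side does not involve $j'$, so $i'$ is balanced. By Sec. 5.2, $p_{ij}=C_{ij}/u$ has only finitely many possible values. But $C_{ij}$ is a fixed positive number and $u$ ranges over an interval. This contradiction proves the claim.

### 5.4 Every limit point is a minimizer

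Now that Sec. 5.3 holds for all $r$, the derivation of (10) applies to every bin, along every convergent subsequence of the iterates. So all bins are balanced everywhere on $\Omega$.

The common ratio of bin $i$ is continuous on $\Omega$, because a positive entry of $C$ stays positive nearby. By Sec. 5.2 and connectedness, it is a constant $\bar\kappa_i>0$. Likewise $d(f)$ is a constant $\bar d$ on $\Omega$. Thus

$$\kappa_i(f^{\tau_i(t)})\to\bar\kappa_i,\qquad d^t\to\bar d.$$

Suppose that $(H^T\bar\kappa)_j>\bar d_j$. By (6), there is $\eta>0$ such that $f_j^t\ge(1+\eta)\min_if_j^{\tau_i(t)}$ for large $t$. Induction on $t$ shows that $f_j^t$ is bounded away from zero. Taking lower limits gives $\liminf f_j^t\ge(1+\eta)\liminf f_j^t$, which is impossible for a bounded sequence. Hence $H^T\bar\kappa\le\bar d$.

At a point of $\Omega$ where a voxel has $f_j>0$, (9) now gives

$$\bar d_j=\sum_{i:\,C_{ij}>0}H_{ij}\bar\kappa_i\le(H^T\bar\kappa)_j\le\bar d_j.$$

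Equality holds throughout, so $C_{ij}=H_{ij}\bar\kappa_if_j$ for every $i$. The same formula holds when $f_j=0$ by (9), and for $j=0$ by (6). Summing over $j$ gives $\bar\kappa=\kappa(f)$. The optimality conditions of Sec. 2 follow.

Finally, $E_{\rm cmp}$ extends continuously to $\Omega$ along the iterates, because $C^t_{ij}/f_j^t\le d_j^t$ is bounded for each voxel. We conclude that

$$E^t\downarrow E^*,\qquad\kappa(f^t)\to\kappa^*,\qquad d^t\to d^*,\qquad\nabla\Psi(Gf^t)\to v^*.\tag{11}$$

## 6 Convergence Proof for the Iterates

From now on, $K$ and $c$ denote positive constants that depend only on problem (1) and the partition. They may change from line to line. In this section, we prove the following.

**Theorem 1.** *Assume (A1)–(A3). There is a constant $K$ with the following property. For every $f^0>0$ and every fair order, there is a time $t_0$ such that*

$$\Big(\sum_{t=a}^{b-1}\big(\|\delta f^t\|+\|\delta C^t\|\big)\Big)^2\le K(E^a-E^b)\qquad(t_0\le a\le b).\tag{12}$$

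*Consequently the path has finite length, and $f^t$ converges to a minimizer $\hat f$ of $E_{\rm inc}$.*

For an interval $I$ and a set $T$ of voxels, we use the notation of Table 1. Sums over $t$ run over the steps of $I$, and $T^c=\{1,\dots,N\}\setminus T$.

| Quantity | Definition |
|---|---|
| Motion of voxel $j$ | $V_j(I)=\sum_t\big(\lvert\delta f_j^t\rvert+\sum_i\lvert\delta C_{ij}^t\rvert\big)$ |
| Motion of $T$ | $V_T(I)=\sum_{j\in T}V_j(I)$ |
| Total motion | $V(I)=\sum_{j\ge1}V_j(I)$ |
| Decrease due to column $j$ | $\Delta_j(I)=\sum_t\Delta_j^t$ |
| Decrease due to $T$ and the background | $\Delta_T(I)=\Delta_0(I)+\sum_{j\in T}\Delta_j(I)$ |

Table 1: Notation for intervals

### 6.1 Late intervals

Say that subset $l$ *sees* voxel $j$ if $H_{ij}>0$ for some $i\in S_l$. In that case $\sum_{i\notin S_l}H_{ij}\kappa_i^*<d_j^*$. We can therefore fix vectors $\kappa^+>\kappa^*$ and $0<d^-<d^*$, and a number $\theta\in(0,1)$, such that

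$$\sum_{i\notin S_l}H_{ij}\kappa_i^+\le\theta d_j^-\quad\text{whenever $l$ sees $j$}.\tag{13}$$

This is a contraction condition of the kind used in asynchronous iteration [20].

By (11), there is $t'\ge1$ such that, for $t\ge t'$,

$$E^t\le E^*+1,\qquad \kappa(f^t)\le\kappa^+,\qquad d^-\le d^t\le2d^*.$$

Choose $t_0$ so that $[t',t_0]$ uses every subset. An interval is *late* if it starts at or after $t_0$.

On the set $\{E_{\rm inc}\le E^*+1\}$, the image is bounded, the maps $\kappa$ and $d$ are Lipschitz, and $\kappa_i\ge c$. For $t\ge t'$ we have $cf_j^t\le B_j^t\le Kf_j^t$, and (5) gives

$$\|d^{t+1}-d(f^{t+1})\|\le K\|\delta f^t\|.\tag{14}$$

If $l_t$ sees $j$, then $cf_j^t\le B_j^{t+1}\le B_j^t+Kf_j^t$. Otherwise $B_j^{t+1}=B_j^t$. Together with (3), this gives the one-step bounds

$$cf_j^t\le f_j^{t+1}\le Kf_j^t,\qquad V_j([t,t+1])\le K\sqrt{f_j^t\Delta_j^t}.\tag{15}$$

### 6.2 The motion of a single voxel

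Call an interval *$j$-short* if some subset that sees $j$ is not used in it, except possibly at its first and last steps. Such an interval may contain arbitrarily many steps. We show that every late $j$-short interval $I=[a,b]$ satisfies

$$\max_If_j^t\le K\min_If_j^t,\qquad V_j(I)\le K\Big(\sqrt{f_j^b\Delta_j(I)}+f_j^bV(I)\Big).\tag{16}$$

By (15), we may remove the first and last steps. So assume that a subset $l$ seeing $j$ is not used at all in $I$. Let $\tau\ge t'$ be its last use before $a$, and let $f_{\max}=\max_{\tau<t\le b}f_j^t$.

For $\tau<t\le b$, the stored entries of $S_l$ give $f_j^t\ge cf_j^\tau$. Moreover, each entry $C_{ij}^t$ either equals $C_{ij}^{\tau+1}$, or has $i\notin S_l$ and is at most $H_{ij}\kappa_i^+f_{\max}$. By (13),

$$d_j^-f_{\max}\le B_j^{\tau+1}+\theta d_j^-f_{\max}.$$

Hence $f_{\max}\le Kf_j^\tau$, which proves the first bound.

For the second, put

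$$U=\sum_t|\delta f_j^t|,\qquad U_C=\sum_t\sum_i|\delta C_{ij}^t|,\qquad e=\sqrt{f_j^b\Delta_j(I)}+f_j^bV(I).$$

The first update of bin $i$ in $I$ changes $C_{ij}$ by at most $Ke$, by (15). A later update at step $t$ changes it by at most

$$H_{ij}\kappa_i^+|f_j^t-f_j^{\tau_i(t)}|+Kf_j^b\|f^t-f^{\tau_i(t)}\|.$$

For fixed $i$, these intervals $[\tau_i(t),t]$ do not overlap. Summing and using (13) gives $U_C\le\theta d_j^-U+Ke$.

Next, $d_j^{t+1}\delta f_j^t=\delta B_j^t-f_j^t\,\delta d_j^t$. For $t>a$, (14) gives $|\delta d_j^t|\le K(\|\delta f^t\|+\|\delta f^{t-1}\|)$. Using (15) for the step $t=a$, we obtain $d_j^-U\le U_C+Ke$. Since $\theta<1$, the two inequalities give $U+U_C\le Ke$. This proves (16).

### 6.3 Residuals at the end of an interval

Suppose that a late interval $I=[a,b]$ updates bin $i$. If $H_{ij}>0$ for a voxel $j$, then $[\tau_i(b),b]$ is $j$-short. From (6) and (16),

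$$|C_{ij}^b-H_{ij}\kappa_i(f^b)f_j^b|\le K\Big(\sqrt{f_j^b\Delta_j(I)}+f_j^bV(I)\Big).\tag{17}$$

This also holds for $j=0$, because $\kappa$ is Lipschitz. For a voxel $j$, we have the identity

$$f_j^b\,\partial_jE_{\rm inc}(f^b)=f_j^b\big(d_j(f^b)-d_j^b\big)+\sum_i\big(C_{ij}^b-H_{ij}\kappa_i(f^b)f_j^b\big).$$

So if $I$ uses every subset that sees $j$, then (14) and (17) give

$$|\partial_jE_{\rm inc}(f^b)|\le K\Big(\sqrt{\Delta_j(I)/f_j^b}+V(I)\Big).\tag{18}$$

### 6.4 A complete data objective for part of the problem

Fix a nonempty set $J$ of subset indices and a set $T$ of voxels. Let $T_0$ consist of the voxels of $T$ that are seen only by subsets in $J$. Put

$$\gamma(t)=\max_{j\in T_0}|\partial_jE_{\rm inc}(f^t)|,$$

with $\gamma=0$ if $T_0$ is empty.

Let $I_0=[a',a]$ be a late interval that uses every subset in $J$, and let $I=[a,b]$ use only subsets in $J$. We show that, if $t_0$ is large enough,

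$$\Delta_T(I)\le K\Big(\mu^2+\big(\mu+V(I)\big)V_{T^c}(I)\Big),\qquad\mu:=\gamma(a)+\sqrt{\Delta_T(I_0)}+V(I_0).\tag{19}$$

There are finitely many pairs $(J,T)$, so one $t_0$ serves for all of them. The important feature of (19) is that voxels outside $T$ enter only through their motion.

If $d_j^*>(H^T\kappa^*)_j$ for some $j\in T_0$, then $\gamma(a)\ge c$ for large $t_0$. In that case (19) follows from $\Delta_T(I)\le1$.

Otherwise, the affine set

$$\{(\kappa,v):(D+G^Tv-H^T\kappa)_j=0\ \text{ for all } j\in T_0\}$$

contains $(\kappa^*,v^*)$. Let $(\tilde\kappa,\tilde v)$ be the orthogonal projection of $(\kappa(f^a),\nabla\Psi(Gf^a))$ onto this set. The projection moves the point by at most $K\gamma(a)$, and it tends to $(\kappa^*,v^*)$ as $a\to\infty$. Define

$$\tilde d=D+G^T\tilde v,\qquad\sigma_j=\tilde d_j-\sum_{i\in S_J}H_{ij}\tilde\kappa_i,\qquad A_j=\sum_{i\notin S_J}C_{ij}^a.$$

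On $T_0$ we have $\sigma_j=A_j=0$. For large $t_0$, the following also hold.

- $c\le\tilde\kappa_i\le K$ for every bin.
- $\sigma_j\ge c$ on $T\setminus T_0$, since its limit is at least $\sum_{i\notin S_J}H_{ij}\kappa_i^*>0$.
- $\tilde v=\nabla\Psi(\tilde u)$ for some $\tilde u$ with $\|\tilde u-Gf^a\|\le K\gamma(a)$, by the inverse function theorem.

For $a\le t\le b$, define the nonnegative quantity

$$\begin{aligned}P^t={}&\sum_{i\in S_J}\sum_{j\in T\cup\{0\}}\phi(C_{ij}^t,H_{ij}\tilde\kappa_if_j^t)+\sum_{j\in T\setminus T_0}\phi(A_j,\sigma_jf_j^t)\\&+\big[\Psi(Gf^t)-\Psi(\tilde u)-\langle\tilde v,Gf^t-\tilde u\rangle\big].\end{aligned}$$

We first bound $P^a$. By (17) applied to $I_0$, each pair in the first sum has $|C_{ij}^a-H_{ij}\tilde\kappa_if_j^a|\le K\mu\sqrt{f_j^a}$. By (14), the same bound holds for the absolute value of

$$A_j-\sigma_jf_j^a=(d_j^a-\tilde d_j)f_j^a-\sum_{i\in S_J}(C_{ij}^a-H_{ij}\tilde\kappa_if_j^a).$$

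The bracket is at most $K\gamma(a)^2$. The upper bound in (3) now gives $P^a\le K\mu^2$.

We next follow $P$ through a step of $I$. By (4) and $\sum_{j\ge0}\delta C_{ij}^t=0$, the $C$ update changes $P$ by

$$-\sum_i\sum_{j\in T\cup\{0\}}\phi(C_{ij}^t,C_{ij}^{t+1})-\sum_i\sum_{j\in T^c}\delta C_{ij}^t\log\frac{\kappa_i(f^t)}{\tilde\kappa_i}.$$

The rows outside $S_J$ are constant on $I$. So after the $C$ update, the two sums in $P$ depend on $f_j$, for $j\in T$, only through $-B_j^{t+1}\log f_j+\tilde d_jf_j$. By (7), the $f$ update changes these sums by

$$\sum_{j\in T}\big[-d_j^{t+1}\phi(f_j^{t+1},f_j^t)+(\tilde d_j-d_j^{t+1})\delta f_j^t\big],$$

and it changes the bracket by at most $\sum_{j\ge1}(d_j^{t+1}-\tilde d_j)\delta f_j^t$. Altogether,

$$P^{t+1}-P^t\le-\sum_{j\in T\cup\{0\}}\Delta_j^t+\sum_{j\in T^c}\Big[(d_j^{t+1}-\tilde d_j)\delta f_j^t-\sum_i\delta C_{ij}^t\log\frac{\kappa_i(f^t)}{\tilde\kappa_i}\Big].$$

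The coefficients of $\delta f_j^t$ and $\delta C_{ij}^t$ are at most $K(\gamma(a)+V(I))$ in absolute value. Summing over $I$ and using $P^b\ge0$ proves (19).

### 6.5 Induction over subsets and voxels

We now prove that, for every pair $(J,T)$, each late interval $I$ using only subsets in $J$ satisfies

$$V(I)\le K\,m(I),\qquad m(I):=\sqrt{\Delta_T(I)}+V_{T^c}(I).\tag{20}$$

This is trivial if $J$ or $T$ is empty. We use induction on $|J|+|T|$. Note that $m$ does not increase on passing to a subinterval.

Inequality (20) holds for a single step, by (15). It holds for an interval that omits a member of $J$, by the induction hypothesis. We treat one more special case before the general one.

**Intervals with little motion.** Suppose that $I=[a,b]$ has $V(I)<c_0\gamma$, where $\gamma=\gamma(a)$ and $c_0$ is a small constant. Choose $j\in T_0$ with $|\partial_jE_{\rm inc}(f^a)|=\gamma$. Starting at $a$, cut off successive shortest intervals that use every subset seeing $j$. Each such piece is $j$-short. Let $I'$ be the union of the pieces, and let $I''$ be the remainder.

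For a piece $I_1$ ending at time $u$, Lipschitz continuity of the gradient and (18) give

$$\gamma-Kc_0\gamma\le K\sqrt{\Delta_j(I_1)/f_j^u}+Kc_0\gamma.$$

We fix $c_0$ so small that this implies $f_j^u\le K\Delta_j(I_1)/\gamma^2$. Substitution in (16) gives $V_j(I_1)\le K\Delta_j(I_1)/\gamma$. This bound is additive over the pieces, so

$$V_j(I')\le K\,m(I)^2/\gamma.$$

The induction hypothesis for $(J,T\setminus\{j\})$ now gives $V(I')\le K(m(I)+m(I)^2/\gamma)$. The remainder omits a subset that sees $j$, and that subset is in $J$. Hence $V(I'')\le Km(I)$.

If $m(I)\le\gamma$, these bounds give (20). If $m(I)>\gamma$, then (20) follows directly from $V(I)<c_0\gamma$.

**General intervals.** Cut $I$ into consecutive blocks $I_1,I_2,\dots$. A block starting at time $a$ ends as soon as it has used all of $J$ and has motion at least $c_0\gamma(a)$. The final block may be cut short by the end of $I$. Put $m_n=m(I_n)$, and regard all blocks after the final one as empty.

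A block with its last step removed either omits a member of $J$ or has motion less than $c_0\gamma(a)$. The cases already treated therefore give

$$V(I_n)\le Km_n.\tag{21}$$

If $I_n=[a_n,a_{n+1}]$ precedes the final block, it uses all of $J$, and

$$\gamma(a_{n+1})\le\gamma(a_n)+KV(I_n)\le KV(I_n).$$

Thus (19) applies with $I_0=I_n$ and $\mu\le Km_n$.

For an integer $W\ge1$, put

$$X_n=\sum_{r=n+1}^{n+W}m_r,\qquad Y_n=\sum_{r=n+1}^{n+W}V_{T^c}(I_r).$$

Apply (19) to the union of these $W$ blocks. With (21) and the Cauchy–Schwarz inequality, we obtain

$$X_n\le K\sqrt{W\big(m_n^2+(m_n+X_n)Y_n\big)}+Y_n\le K\sqrt W\,m_n+\tfrac12(m_n+X_n)+KWY_n.$$

Consequently,

$$X_n\le K_1\sqrt W\,m_n+K_1WY_n,\tag{22}$$

where $K_1$ does not depend on $W$. From the final block onward $X_n=0$, so (22) holds for all $n\ge1$.

Sum (22) over $n$. Each $m_r$ with $r>W$ is counted $W$ times on the left, and each $V_{T^c}(I_r)$ is counted at most $W$ times on the right. Therefore

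$$\sum_{r>W}m_r\le\frac{K_1}{\sqrt W}\sum_{r\ge1}m_r+K_1W\,V_{T^c}(I).$$

Fix $W\ge4K_1^2$. Since each $m_r\le m(I)$, we get $\sum_rm_r\le2W(1+K_1)\,m(I)$. Together with (21), this proves (20) and completes the induction.

### 6.6 Convergence to a minimizer of $E_{\rm inc}$

In (20), let $J$ contain all subsets and $T$ all voxels. By (8), $V([a,b])^2\le K(E^a-E^b)$. The motion of the background column is at most $V([a,b])$, because the row sums are fixed. This proves (12).

Since $E^t$ is bounded below, the path has finite length, so $f^t$ converges. Its limit is a minimizer by Sec. 5.4. This proves Theorem 1. ∎

## 7 Convergence Rates

Let $n_0=0$, and let $n_k$ be the first time for which $[n_{k-1},n_k]$ uses every subset. We call this interval the $k$th *sweep*. In the cyclic order, a sweep is one outer iteration. Define

$$Z=\{j:\hat f_j=0\ \text{ and }\ \partial_jE_{\rm inc}(\hat f)=0\}.$$

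Strict complementarity at $\hat f$ means that $Z$ is empty. In this section, we prove the following.

**Theorem 2.** *Assume (A1)–(A3), and let $f^0>0$ and a fair order be given.*

*(a) For all sufficiently large $k$ and all $t\ge n_k$,*

$$E_{\rm inc}(f^t)-E^*\le E^t-E^*\le K/k^2,\qquad\|f^t-\hat f\|\le K/k.$$

*The constant $K$ does not depend on $f^0$ or on the order. The threshold for $k$ may depend on both.*

*(b) If $Z$ is empty, all three errors are $O(\lambda^k)$ for some $\lambda<1$.*

*(c) If $Z$ is nonempty and the sweeps have bounded length, then*

$$\|f^{n_k}-\hat f\|=\Theta(1/k),\qquad E^{n_k}-E^*=\Theta(1/k^2).$$

*If in addition the minimizer is unique, then $E_{\rm inc}(f^{n_k})-E^*=\Theta(1/k^2)$.*

*The constants in (b) and (c) may depend on $f^0$ and on the order.*

Throughout the proof $k$ is large, and $K'$ and $c'$ denote positive constants that may depend on the run. Put

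$$\epsilon_k=\sqrt{E^{n_k}-E^*}\le1,\qquad\omega_k=\epsilon_{k-1}^2-\epsilon_k^2.$$

### 7.1 The upper bound for every fair order

Letting $b\to\infty$ in (12) gives

$$\|f^t-\hat f\|\le K\epsilon_k\qquad(t\ge n_k).\tag{23}$$

Write $f=f^{n_k}$. On the $k$th sweep, $\Delta_j\le\omega_k$ and $V^2\le K\omega_k$. Hence (2), (3), (17) and (18) give

$$E^{n_k}-E_{\rm inc}(f)\le K\omega_k,\qquad\sum_jf_j\big(\partial_jE_{\rm inc}(f)\big)^2\le K\omega_k.\tag{24}$$

By convexity of $E_{\rm inc}$,

$$\epsilon_k^2\le K\omega_k+\sum_j\partial_jE_{\rm inc}(f)\,(f_j-\hat f_j).\tag{25}$$

If $\hat f_j=0$, then $(f_j-\hat f_j)^2/f_j=f_j\le K\epsilon_k$. If $\hat f_j>0$, the same quotient is at most $K\epsilon_k^2/f_j$, which is at most $\epsilon_k$ for large $k$. The Cauchy–Schwarz inequality and (24) therefore turn (25) into $\epsilon_k^2\le K\omega_k+K\sqrt{\omega_k\epsilon_k}$. It follows that

$$\epsilon_k^3\le K\omega_k.\tag{26}$$

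The rest is the usual passage from a Łojasiewicz-type inequality to a rate [21]. We may assume $\epsilon_k>0$. If $\epsilon_{k-1}\ge2\epsilon_k$, then $1/\epsilon_k-1/\epsilon_{k-1}\ge1/2$. Otherwise, by (26),

$$\frac1{\epsilon_k}-\frac1{\epsilon_{k-1}}=\frac{\omega_k}{\epsilon_k\epsilon_{k-1}(\epsilon_k+\epsilon_{k-1})}\ge\frac{\omega_k}{6\epsilon_k^3}\ge c.$$

Thus $\epsilon_k\le K/k$ for large $k$. With (2), (8) and (23), this proves (a).

### 7.2 Geometric convergence under strict complementarity

Let $\zeta_k=\sum_{j\in Z}f_j^{n_k}$. We bound the terms of the sum in (25) separately, using (23) and (24).

- If $\hat f_j>0$, the term is at most $K'\epsilon_k\sqrt{\omega_k}$.
- If $\hat f_j=0<\partial_jE_{\rm inc}(\hat f)$, it is at most $Kf_j(\partial_jE_{\rm inc}(f))^2\le K\omega_k$.
- If $j\in Z$, it is at most $K\epsilon_kf_j$.

Hence $\epsilon_k^2\le K'(\omega_k+\zeta_k^2)$. With $\lambda=\sqrt{K'/(1+K')}<1$, this gives

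$$\epsilon_k\le\lambda\epsilon_{k-1}+\zeta_k.\tag{27}$$

If $Z$ is empty, then $\zeta_k=0$, and (b) follows.

### 7.3 The matching lower bound

Suppose that $Z$ is nonempty and the sweeps have bounded length. Put

$$\xi_k=\sum_{j\in Z}\ \min_{n_{k-1}\le t\le n_k}f_j^t>0.$$

By (15), $\xi_k\le\zeta_k\le K'\xi_k$.

For $n_k<t\le n_{k+1}$, all the times $\tau_i(t)$ lie in $[n_{k-1},t)$. By (14) and (23), the numbers $\kappa_i(f^{\tau_i(t)})$ and $d_j^t$ are within $K\epsilon_{k-1}$ of their limits. For $j\in Z$ we have $(H^T\kappa^*)_j=d_j^*$, so (6) gives

$$f_j^t\ge(1-K\epsilon_{k-1})\min_{n_{k-1}\le u<t}f_j^u.$$

Applying this over the boundedly many steps of a sweep, we get

$$\xi_{k+1}\ge(1-K'\epsilon_{k-1})\xi_k.\tag{28}$$

In particular, $\limsup\xi_{k-1}/\xi_k\le1$. Dividing (27) by $\xi_k$ gives

$$\frac{\epsilon_k}{\xi_k}\le\lambda\,\frac{\xi_{k-1}}{\xi_k}\,\frac{\epsilon_{k-1}}{\xi_{k-1}}+K',$$

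so $\epsilon_k/\xi_k$ is bounded. Therefore $\epsilon_{k-1}\le K'\xi_k$, and (28) becomes $\xi_{k+1}\ge\xi_k(1-K'\xi_k)$. Since $\xi_k\to0$, we obtain $1/\xi_{k+1}\le1/\xi_k+2K'$. Thus

$$c'/k\le\xi_k\le\|f^{n_k}-\hat f\|\le K\epsilon_k.$$

Together with (a), this proves the first two assertions of (c).

Now suppose that $\hat f$ is the only minimizer. Consider the closed cone $\{h:h_j\ge0\text{ whenever }\hat f_j=0\}$. On it, $\langle\nabla E_{\rm inc}(\hat f),h\rangle\ge0$. The function

$$\langle\nabla E_{\rm inc}(\hat f),h\rangle+\|Hh\|+\|Gh\|$$

vanishes on this cone only at $h=0$, since otherwise a small step along $h$ would give another minimizer. By homogeneity and compactness, it is at least $c\|h\|$.

For $h=f-\hat f$ with $E_{\rm inc}(f)\le E^*+1$, Taylor's theorem and the boundedness of $h$ give

$$E_{\rm inc}(f)-E^*\ge\langle\nabla E_{\rm inc}(\hat f),h\rangle+c\big(\|Hh\|^2+\|Gh\|^2\big)\ge c\|h\|^2.$$

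This gives the last assertion and proves Theorem 2. ∎

### 7.4 Sharpness for both algorithms

Take $H=\begin{pmatrix}2&1\\1&2\end{pmatrix}$ and $s=0$, with one bin per subset.

- For ML, take $g=(2,1)$. At $\hat f=(1,0)$ we have $H^T\kappa=d=(3,3)$.
- For MAP, take $\psi(x)=x^2$, $w_{12}=w_{21}=1$, $\beta=1/16$ and $g=(6,1)$. At $\hat f=(2,0)$ we have $H^T\kappa=d=(7/2,5/2)$.

In both cases $\hat f$ is a minimizer with $Z=\{2\}$, and it is unique because $H$ is invertible. By Theorem 2(c), neither exponent in Theorem 2(a) can be improved, even for the cyclic algorithms of [5].

Fairness cannot be dropped either. If bin $i$ is eventually never updated in the ML example, then $C^t_{i2}$ stays at a positive value, and $f_2^t\ge C^t_{i2}/3$ does not tend to zero.

## 8 Conclusions

Under (A1)–(A3), COSEM-ML and COSEM-MAP converge with finite path length in every fair order, without relaxation and without any assumption that the solution is unique or positive. The objective and image errors are asymptotically $O(1/k^2)$ and $O(1/k)$ in the number of sweeps. For sweeps of bounded length, the image error either decays geometrically or has exact order $1/k$, according to whether the limit is strictly complementary.

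The constants produced by the induction in Sec. 6.5 may be very large, and we do not bound the time at which the estimates begin to hold. Potentials whose second derivative vanishes or does not exist, such as the Huber and total variation potentials, are not covered. The question in [5] of whether $E_{\rm inc}$ decreases monotonically is not settled here, and none of our results depends on it.

## References

[1] H. M. Hudson and R. S. Larkin, "Accelerated image reconstruction using ordered subsets of projection data," *IEEE Trans. Med. Imag.*, vol. 13, pp. 601–609, 1994.

[2] I. T. Hsiao, A. Rangarajan, and G. Gindi, "A provably convergent OS-EM like reconstruction algorithm for emission tomography," in *Proc. SPIE*, vol. 4684, pp. 10–19, 2002.

[3] I. T. Hsiao, A. Rangarajan, and G. Gindi, "A new convergent MAP reconstruction algorithm for emission tomography using ordered subsets and separable surrogates," in *Proc. IEEE Int. Symp. Biomed. Imaging*, pp. 409–412, 2002.

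[4] R. Neal and G. Hinton, "A view of the EM algorithm that justifies incremental, sparse, and other variants," in *Learning in Graphical Models*, pp. 355–368, Kluwer, 1998.

[5] A. Rangarajan, P. Khurd, I.-T. Hsiao, and G. Gindi, "Convergence proofs for the COSEM-ML and COSEM-MAP algorithms," Tech. Rep. MIPL-03-1, 2003.

[6] A. Gunawardana and W. Byrne, "Convergence theorems for generalized alternating minimization procedures," *J. Mach. Learn. Res.*, vol. 6, pp. 2049–2073, 2005.

[7] S. Ahn, J. A. Fessler, D. Blatt, and A. O. Hero, "Convergent incremental optimization transfer algorithms: Application to tomography," *IEEE Trans. Med. Imag.*, vol. 25, pp. 283–296, 2006.

[8] B. Karimi, H.-T. Wai, E. Moulines, and M. Lavielle, "On the global convergence of (fast) incremental expectation maximization methods," arXiv:1910.12521, 2019.

[9] P. Latafat, A. Themelis, M. Ahookhosh, and P. Patrinos, "Bregman Finito/MISO for nonconvex regularized finite sum minimization without Lipschitz gradient continuity," arXiv:2102.10312, 2021.

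[10] Y. Vardi, L. A. Shepp, and L. Kaufman, "A statistical model for positron emission tomography," *J. Amer. Statist. Assoc.*, vol. 80, pp. 8–20, 1985.

[11] R. Zhao, "Convergence rate analysis of the multiplicative gradient method for PET-type problems," arXiv:2109.05601, 2021.

[12] T. Modrzyk, E. Bretin, and V. Maxim, "Right Bregman proximal gradient with application to Poisson inverse problems," arXiv:2610.06579, 2026.

[13] H. Chen and A. M.-C. So, "On the iterate convergence of Bregman projected gradient method," arXiv:2608.05035, 2026.

[14] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "The rate of convergence of Bregman proximal methods: Local geometry vs. regularity vs. sharpness," arXiv:2211.08043, 2022.

[15] I. Amemiya and T. Ando, "Convergence of random products of contractions in Hilbert space," *Acta Sci. Math. (Szeged)*, vol. 26, pp. 239–244, 1965.

[16] M. Sakai, "Strong convergence of infinite products of orthogonal projections in Hilbert space," *Appl. Anal.*, vol. 59, pp. 109–120, 1995.

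[17] B. Kirchheim, E. Kopecká, and S. Müller, "Do projections stay close together?" *J. Math. Anal. Appl.*, vol. 350, pp. 859–871, 2009.

[18] C. S. Güntürk and N. T. Thao, "Unrestricted (random) products of projections in Hilbert space: Regularity, absolute convergence of trajectories and statistics of displacements," available at cims.nyu.edu/~gunturk/GunturkThao_PAFA.pdf.

[19] A. R. De Pierro, "A modified expectation maximization algorithm for penalized likelihood estimation in emission tomography," *IEEE Trans. Med. Imag.*, vol. 14, pp. 132–137, 1995.

[20] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, pp. 199–222, 1969.

[21] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Math. Program.*, vol. 116, pp. 5–16, 2009.
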